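# Signal Recovery from $O(m)$ Designed Random Measurements via Extended Orthogonal Matching Pursuit in Large Dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Orthogonal Matching Pursuit (OMP) recovers an $m$-sparse signal in $\mathbb R^d$ from $O(m\ln\frac dm)$ random measurements when it may run past $m$ iterations, whereas $\ell_0$ minimization needs only $O(m)$. Sahoo and Makur proposed OMP$_\infty$, which iterates until the residue is zero, and described it as close to $\ell_0$ recovery. We ask whether OMP$_\infty$ attains the $\ell_0$ order when the measurement ensemble is designed for it. It does, at any fixed confidence level and in all sufficiently large dimensions. For every $n$, every $N\ge 6n+100$ and every $d\ge n^4$, we construct a random $N\times d$ matrix with unit-norm columns. On it, OMP$_\infty$ recovers any fixed $m$-sparse real signal in at most $6m+101$ iterations, with probability at least $1-20m/n$. Thus $O(m/\delta)$ measurements give failure probability at most $\delta$ whenever $d\ge\lceil 20m/\delta\rceil^4$, with no logarithm of $d$ or of $m$. The algorithm is unmodified. The result assumes noise-free measurements and exact arithmetic.**

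## I. Introduction

In compressed sensing (CS), an $m$-sparse signal $\boldsymbol s\in\mathbb R^d$ is to be found from $\boldsymbol v=\boldsymbol{\Phi s}\in\mathbb R^N$. If any $2m$ columns of $\boldsymbol\Phi$ are linearly independent, then $\boldsymbol s$ solves

$$(\ell_0)\qquad \min_{\boldsymbol x}\|\boldsymbol x\|_0\ \text{ such that }\ \boldsymbol{\Phi x}=\boldsymbol v$$

uniquely. Hence $N=2m$ suffices for every $d$. Efficient decoders also reach the order $m$, but they are written for one family of matrices, such as Vandermonde matrices [1] or sparse-graph codes [2], [3].

Orthogonal Matching Pursuit (OMP) [4] applies to any matrix, and its guarantees carry a logarithm. With Gaussian measurements and $m$ iterations, a fixed signal is recovered from $O(m\ln d)$ measurements [5], and asymptotically from $2m\ln(d-m)$ [6]. Better constants are known for restricted classes of signals [7]. Under the restricted isometry property, $O(m)$ iterations recover every $m$-sparse signal [8], [9], which gives $N=O(m\ln\frac dm)$. We know of no published guarantee for OMP of smaller order that covers arbitrary $m$-sparse signals.

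Sahoo and Makur [10] studied how additional iterations reduce $N$. Their last scheme, OMP$_\infty$, has no iteration limit, and they describe it as close to $\ell_0$ recovery. Their count of measurements is nevertheless $O(m\ln\frac dm)$. This raises a question: *does the logarithm belong to OMP$_\infty$, or only to the ensembles on which it has been run?* We answer it in the setting of [5] and [10], where the signal is fixed and the matrix is drawn independently of it.

**Theorem 1** (OMP$_\infty$ with $O(m)$ Measurements)**.** *Let $n$ be a positive integer, $N\ge 6n+100$ and $d\ge n^4$. There is a random $N\times d$ matrix $\boldsymbol\Phi$ with unit-norm columns that has the following property. For every $m$ and every fixed $m$-sparse $\boldsymbol s\in\mathbb R^d$, with probability at least $1-20m/n$, OMP$_\infty$ recovers $\boldsymbol s$ exactly from $\boldsymbol v=\boldsymbol{\Phi s}$ in at most $6m+101$ iterations, however it breaks ties.*

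Nothing is assumed about the signs or the dynamic range of $\boldsymbol s$. With $n=\lceil 20m/\delta\rceil$ and $d\ge n^4$, at most $120m/\delta+106$ measurements give failure probability at most $\delta$. For fixed $\delta$ this order is optimal, because OMP selects at most $N$ atoms. If $n/m\to\infty$, however slowly, the success probability tends to one.

The construction makes use of wrong selections. Before it selects a correct atom, OMP is led to select four particular wrong atoms. Projecting them out makes the correct atom slightly longer than its competitors. The matrix is built on a graph, so that these competitors would otherwise be tied.

Several ingredients come from other settings. Encoding an index as an angle is used in [2]. Hashing keys to the edges of an acyclic random graph is used in [11]. Summing incidence vectors over a component in order to contract it is the basis of graph sketching [12]. Separating competitors by random exponents follows the isolation lemma [13]. Our contribution is a matrix on which the selection rule of OMP carries out such a decoding by itself.

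*Outline of the paper:* Section II recalls OMP$_\infty$. Section III constructs the ensemble. Section IV analyzes OMP$_\infty$ on its core, whose columns are not normalized. Section V treats the unit-norm matrix and proves Theorem 1. Section VI discusses the limits of the result. The probability estimates are in the appendix.

*Notations:* The columns $\varphi_j$ are called atoms. The support of $\boldsymbol s$ is $I$, with $|I|=m$, and the atoms in $I$ are called correct. We write $[n]=\{1,\dots,n\}$. The indicator vector of a set $C$ is $\boldsymbol 1_C$, and $\boldsymbol 1_u=\boldsymbol 1_{\{u\}}$. The correlation of an atom is the absolute value of its inner product with the residue. From Section III onward, the constants in $O(\cdot)$ depend only on $n$.

## II. OMP$_\infty$ for CS Recovery

**Algorithm 1** (OMP$_\infty$ [10])**.**

Input: $\boldsymbol\Phi$ and $\boldsymbol v$. Output: $\hat{\boldsymbol s}$.

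Procedure:

1) Set $\Lambda=\emptyset$ and $\boldsymbol r=\boldsymbol v$.
2) If $\boldsymbol r=0$, return the vector $\hat{\boldsymbol s}$ supported on $\Lambda$ with $\boldsymbol\Phi\hat{\boldsymbol s}=\boldsymbol v$.
3) Add to $\Lambda$ an index that maximizes $|\langle\varphi_j,\boldsymbol r\rangle|$.
4) Set $\boldsymbol r=\boldsymbol v-\boldsymbol\Phi_\Lambda\boldsymbol\Phi_\Lambda^\dagger\boldsymbol v$ and go to step 2.

**Proposition 1.** *OMP$_\infty$ returns $\boldsymbol s$ if and only if it reaches a set $\Lambda\supseteq I$.*

*Proof.* Necessity is clear. If $\boldsymbol r\neq0$, then $\|\boldsymbol r\|_2^2=\sum_i s_i\langle\varphi_i,\boldsymbol r\rangle$ shows that the largest correlation is positive. So each new atom lies outside the span of the earlier ones, and $\boldsymbol\Phi_\Lambda$ has independent columns. When $\Lambda\supseteq I$, the residue is zero and $\boldsymbol s$ is the only solution supported on $\Lambda$. □

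## III. The Measurement Ensemble

Theorem 1 is vacuous for $n\le20$, so let $n\ge21$. We take $N=6n+100$, since zero rows can be appended.

### A. Scales

Consider the complete graph on $[n]$, which has $E=\binom n2$ edges. For $e=\{u,u'\}$ with $u<u'$, put $\boldsymbol b_e=\boldsymbol 1_u-\boldsymbol 1_{u'}$, and write $\nabla_eX=X_u-X_{u'}$ for any function $X$ on the vertices.

Let $L=8^d$. The following positive constants depend only on $n$ and $d$, and are chosen in this order:

- $\varepsilon$ is sufficiently small, and $\rho=\varepsilon^{7L}$;
- $\gamma$ is given in the appendix;
- $\tau$ is sufficiently small in terms of $\gamma$;
- $\zeta$ is sufficiently small in terms of $\rho$, $\gamma$ and $\tau$.

Draw independent exponents $\mu_e$, $\mu_u$ and $\mu_0$, uniform on $[L]$, and set

$$\omega_e=\varepsilon^{3\mu_e},\qquad \kappa_u^2=\rho^{3\mu_u},\qquad \eta^2=\zeta^{3\mu_0},\qquad \boldsymbol K=\operatorname{diag}(\kappa_u).$$

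### B. Core Atoms

A core atom has an edge $e$ and a label $(\boldsymbol x,c)\in\mathbb R^4\times\mathbb R$. It is the vector

$$\psi=(\boldsymbol b_e\otimes\boldsymbol x,\ c\,\boldsymbol K\boldsymbol b_e)\in\mathbb R^{5n}.$$

Let $q=\lceil\sqrt{d/E}\rceil$, $\Delta=\pi/(2qE)$ and $\boldsymbol\xi(\theta)=(\cos\theta,\sin\theta)$. Assign the $qE$ multiples of $\Delta$ in $[0,\pi/2)$ bijectively to the pairs $(e,k)$ with $k\in[q]$. Call them $\theta_{e,k}$, and put $\boldsymbol p_{e,k}=\boldsymbol\xi(\theta_{e,k}+\Delta/4)$. There are two kinds of core atoms on an edge $e$.

*Data atoms.* A pair $(k_1,k_2)\in[q]^2$ gives the code $\boldsymbol p=(\boldsymbol p_{e,k_1},\boldsymbol p_{e,k_2})$, with $\|\boldsymbol p\|_2^2=2$, and the label

$$(\omega_e\boldsymbol p,\ 1-\omega_e^2).$$

*Helper atoms.* Take $k\in[q]$, let $\boldsymbol\xi$ be $\boldsymbol\xi(\theta_{e,k})$ or $\boldsymbol\xi(\theta_{e,k}+\pi/2)$, and let the direction $\boldsymbol h$ be $(\boldsymbol\xi,0)$ or $(0,\boldsymbol\xi)$. The label is

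$$(\boldsymbol h,\ -\omega_e\langle\boldsymbol\xi,\boldsymbol p_{e,k}\rangle).$$

In each of the two coordinate planes of $\mathbb R^4$, the helper directions of all edges span distinct lines, spaced by the angle $\Delta$.

A data atom with code $\boldsymbol p$ has four *own helpers*. They lie on its edge and use $k_1$ in the first plane and $k_2$ in the second. Their directions form an orthonormal basis of $\mathbb R^4$, and their labels are $(\boldsymbol h,-\omega_e\langle\boldsymbol h,\boldsymbol p\rangle)$.

### C. Unit-Norm Columns

We use all $4qE$ helpers, together with $n$ *gate atoms* and $100$ *axis atoms* defined below. These number at most $3d/n$ in total (see the appendix). The remaining atoms are distinct data atoms, spread as evenly as possible over the edges. This is possible because $q^2\ge d/E$. The $d$ atoms are assigned to the columns by a uniformly random permutation.

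Independently, each column $j$ receives a weight $\beta_j$, uniform on $[0.9,1]$, and a *pad* $\chi_j$. The pad is uniform on the part of the unit sphere of $\mathbb R^{100}$ within distance $10^{-3}$ of $(0.1,\dots,0.1)$. The rows form three blocks: $100$ pad rows, $n$ gate rows and $5n$ core rows. The columns are

$$\varphi_j=\begin{cases}(\boldsymbol 1_a,\ 0,\ 0)&\text{for the axis atom }a\in[100],\\ (\nu_j\chi_j,\ 2\tau\boldsymbol 1_u,\ 0)&\text{for the gate atom }u\in[n],\\ (\nu_j\chi_j,\ \tau\beta_j\boldsymbol 1_{u_j},\ \eta\psi_j)&\text{for a core atom }\psi_j.\end{cases}$$

Here $u_j$, the *gate* of column $j$, is the smaller endpoint of its edge. The factor $\nu_j>0$ makes $\|\varphi_j\|_2=1$. Since $\|\psi_j\|_2\le2$ and $\eta\le\tau$, we have $\nu_j=1-O(\tau^2)$.

## IV. Analysis of the Core

Fix $\boldsymbol s$ with $1\le m<n/20$, since Theorem 1 is trivial or vacuous otherwise.

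### A. Admissible Draws

Let $i^*$ be an index of a largest $|s_i|$, and let $\boldsymbol z=\sum_is_i\chi_i$. For $B\subseteq[100]$, let $\mathcal L_B$ be the list of the vectors $\boldsymbol 1_a$ for $a\in B$ and the restrictions $\chi_j|_B$ for $j\ne i^*$.

We define an index $j^*$ as follows. Start with $B=[100]$ and find the member of $\mathcal L_B$ most correlated with $\boldsymbol z$. If it is $\boldsymbol 1_a$, delete $a$ from $B$ and repeat. If it is $\chi_j|_B$, stop and put $j^*=j$. If $B$ becomes empty, put $j^*=i^*$. The index $j^*$ depends only on $\boldsymbol s$ and the pads.

Call two nonnegative numbers *$\lambda$-separated* if the smaller is at most $\lambda$ times the larger. Write $s_e$ and $\boldsymbol p_e$ for the coefficient and the code of the correct atom on an edge $e$. A draw is *admissible* if it has the following four properties.

$(P_0)$ *Forest.* The columns in $J=I\cup\{j^*\}$ are data atoms on distinct edges, and these edges form a forest. Each of the edges of $i^*$ and $j^*$ shares no vertex with any other edge of this forest.

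$(P_1)$ *Core scales.* The $\mu_e$ are distinct. The numbers $\omega_e|s_e|$ are pairwise $\varepsilon$-separated. Let $Q,Q'$ be any sums of the terms $(1+\omega_e^2)s_e$ with coefficients in $\{0,\pm1\}$. Then $\kappa_u^2|Q|$ is $\rho$-separated from $\kappa_{u'}^2|Q'|$ for $u'\neq u$, and from every $\omega_e|s_e|$.

$(P_2)$ *Pads and weights.* For $w\in[d]$, put $\sigma_w=\max_{i\ne w}|s_i|$ and $\boldsymbol z_w=\sum_{i\neq w}s_i\chi_i$. Let $\tilde\chi_u$ be the pad of the gate atom $u$.

- (a) For every nonempty $B$, the correlations of $\boldsymbol z$ with any two members of $\mathcal L_B$ differ by at least $\gamma\|\boldsymbol s\|_\infty$.
- (b) For all $w$ and $a\ne a'$, we have $|\chi_w(a)z_w(a')-\chi_w(a')z_w(a)|\ge\gamma\sigma_w$.
- (c) For all $w$, $a$ and $\Gamma\subseteq[n]$, we have $\big|z_w(a)-\frac12\sum_{i\in I\setminus\{w\},\,u_i\in\Gamma}s_i\beta_i\tilde\chi_{u_i}(a)\big|\ge\gamma\sigma_w$.
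- (d) For every nonempty $A\subseteq I$, we have $|\sum_{i\in A}\beta_is_i|\ge\gamma\max_{i\in A}|s_i|$.

$(P_3)$ *Outer scale.* Let $I'$ be $I$, or $I$ with one index removed. Let $\Lambda$ be any set of core atoms. Project $\sum_{i\in I'}s_i\psi_i$ orthogonally to $\Lambda$, and let $M$ be the largest correlation of a core atom with the result. For every vertex $u$, the numbers $\eta^2M$ and $\tau^2|\sum_{i\in I',\,u_i=u}\beta_is_i|$ are $\zeta$-separated.

The appendix shows that a draw is admissible with probability at least $1-20m/n$. The rest of the proof is deterministic and assumes an admissible draw.

### B. Approach to the Proof of Theorem 1

We first run OMP on the core atoms $\psi_j$ alone. It interleaves two kinds of steps. In a *reading* step it selects an own helper of a correct atom. In a *contracting* step it selects a correct atom whose four helpers are already selected. Correlations are differences of potentials across edges, and this lets us compute both kinds of steps. Section V then shows that the pad and gate rows add at most $m+101$ iterations.

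### C. States of OMP$_\infty$

Let $I'\subseteq I$, and consider the data $\sum_{i\in I'}s_i\psi_i$. Let $T$ be the forest formed by the edges of $I'$. In the rest of this section, "correct" refers to $I'$.

Suppose that the selected set consists of correct atoms and their own helpers. Let $R\subseteq T$ be the set of edges whose four own helpers are selected. Let $D\subseteq T$ be the set of edges whose correct atom is selected. An edge with one, two or three selected helpers is *partly read*.

For a component $C$ of the graph $([n],D)$, put

$$Q_C=\sum_{e\in T}\langle\boldsymbol b_e,\boldsymbol 1_C\rangle(1+\omega_e^2)s_e,\qquad\kappa_C=\min_{u\in C}\kappa_u.$$

Define two scores, with an empty maximum read as zero:

$$S_X=\max_{e\in T\setminus R}\omega_e|s_e|,\qquad S_Y=\max_C\kappa_C^2|Q_C|.$$

The selected set is *regular* if $D\subseteq R$ and one of the following holds:

- no edge is partly read;
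- exactly one edge is partly read, it attains $S_X$, and $S_Y\le\rho S_X$.

The empty set is regular.

**Proposition 2.** *Let the selected set be regular with $D\ne T$, and let $M$ be the largest correlation of a core atom with the residue. Then $M>0$, and one of the following holds.*

(R) *There is an edge $e_0\in T\setminus R$ with $M=O(|s_{e_0}|)$ such that every atom with correlation above $(1-\rho)M$ is an unselected own helper of the correct atom on $e_0$.*

(C) *The only atom with correlation above $(1-\rho)M$ is the correct atom on some edge $e_*\in R\setminus D$.*

*In either case, adding such an atom leaves the selected set regular.*

### D. Proof of Proposition 2

*Potentials.* Write the residue as $(X,\boldsymbol K^{-1}Y)$, with $X_u\in\mathbb R^4$ and $Y_u\in\mathbb R$. Put $\|X\|=\max_u\|X_u\|_2$ and $\|Y\|=\max_u|Y_u|$. An atom with edge $e$ and label $(\boldsymbol x,c)$ has inner product

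$$\langle\boldsymbol x,\nabla_eX\rangle+c\,\nabla_eY \tag{1}$$

with the residue. Orthogonality to a selected helper with direction $\boldsymbol h$ therefore gives

$$\langle\boldsymbol h,\nabla_eX\rangle=\omega_e\langle\boldsymbol h,\boldsymbol p_e\rangle\nabla_eY. \tag{2}$$

For $e\in R$ this holds for a whole basis, so $\nabla_eX=\omega_e\boldsymbol p_e\nabla_eY$. A data atom with code $\boldsymbol p$ on such an edge then has inner product

$$\big(1-\omega_e^2+\omega_e^2\langle\boldsymbol p,\boldsymbol p_e\rangle\big)\nabla_eY. \tag{3}$$

The factor equals $1+\omega_e^2$ for the correct atom. It lies between $0$ and $1+\omega_e^2\cos\Delta$ for every other data atom on $e$. In particular $\nabla_eY=0$ for $e\in D$, so $Y$ has a constant value $Y_C$ on each component $C$ of $([n],D)$.

*Flows.* The residue is the data minus a combination of selected atoms. Let $(\boldsymbol f_e,g_e)$ be the resulting combination of labels on $e\in T$. Then

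$$X=\sum_{e\in T}\boldsymbol b_e\otimes\boldsymbol f_e,\qquad Y_u=\kappa_u^2\sum_{e\in T}b_e(u)\,g_e .$$

Since $T$ is a forest, $\pm\boldsymbol f_e$ is the sum of the $X_u$ on one side of $e$. Hence $\|\boldsymbol f_e\|_2\le n\|X\|$.

The functional $(\boldsymbol x,c)\mapsto c+\omega_e\langle\boldsymbol x,\boldsymbol p_e\rangle$ vanishes on the labels of the own helpers. It equals $1+\omega_e^2$ on the correct label. Therefore

$$g_e=(1+\omega_e^2)s_e-\omega_e\langle\boldsymbol f_e,\boldsymbol p_e\rangle\qquad(e\in T\setminus D).$$

Sum $Y_u/\kappa_u^2$ over a component $C$ of $([n],D)$. The edges of $D$ cancel, and $\kappa_C^2\le\rho^3$. We obtain

$$Y_C=\vartheta_C\,\kappa_C^2Q_C+O(\rho^3\|X\|),\qquad \tfrac1n\le\vartheta_C\le1. \tag{4}$$

Next take an orthonormal basis of $\mathbb R^4$. If an edge is partly read, use the directions of its own helpers. For a basis vector $\boldsymbol h$, let $R_{\boldsymbol h}$ consist of $R$, together with the partly read edge if its helper with direction $\boldsymbol h$ is selected.

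Equation (2) holds on $R_{\boldsymbol h}$. On $T\setminus R_{\boldsymbol h}$ we have $\langle\boldsymbol h,\boldsymbol f_e\rangle=\omega_es_e\langle\boldsymbol h,\boldsymbol p_e\rangle$. Let $C$ be the component of $u$ in $([n],R_{\boldsymbol h})$. Summing $\langle\boldsymbol h,X\rangle$ over $C$, and using (2) to bound its variation on $C$, gives

$$\langle\boldsymbol h,X_u\rangle=\frac1{|C|}\sum_{e\in T\setminus R_{\boldsymbol h}}\langle\boldsymbol b_e,\boldsymbol 1_C\rangle\,\omega_es_e\langle\boldsymbol h,\boldsymbol p_e\rangle+O\Big(\sum_{e\in R_{\boldsymbol h}}\omega_e|\nabla_eY|\Big). \tag{5}$$

Thus $\|X\|=O(S_X+\|Y\|)$. Combining this with (4),

$$\|X\|=O(S_X+S_Y),\qquad\|Y\|\le S_Y+O\big(\rho^3(S_X+S_Y)\big). \tag{6}$$

The two scores are not both zero. If $S_X=0$, contract $D$ in $T$. The resulting forest has an edge, hence a leaf $C$, and $Q_C=\pm(1+\omega_e^2)s_e\ne0$ for the edge $e$ at that leaf. By $(P_1)$, exactly one of the following two cases occurs.

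*Case 1: $S_Y\le\rho S_X$.* Let $e_0$ attain $S_X$. By regularity, no other edge is partly read. By (6), $\|Y\|=O(\rho S_X)$. By $(P_1)$, every other edge of $T\setminus R$ has $\omega_e|s_e|\le\varepsilon S_X$.

Apply (5) with the own helper directions of $e_0$. Let $C$ and $C'$ be the components of $([n],R)$ that contain the smaller and the larger endpoint of $e_0$. They are distinct because $T$ is a forest. We obtain

$$X=\omega_{e_0}s_{e_0}\,U\otimes\boldsymbol p'+O(\varepsilon S_X),\qquad U=\frac{\boldsymbol 1_C}{|C|}-\frac{\boldsymbol 1_{C'}}{|C'|},$$

where $\boldsymbol p'$ is the projection of $\boldsymbol p_{e_0}$ onto the unselected own directions. For every edge $e$, we have $|\nabla_eU|\le\nabla_{e_0}U$, and $2/n\le\nabla_{e_0}U\le2$.

By (1), every data atom has correlation $O(\varepsilon S_X)$. A helper with edge $e$ and direction $\boldsymbol h$ has correlation

$$S_X\,|\nabla_eU|\,|\langle\boldsymbol h,\boldsymbol p'\rangle|+O(\varepsilon S_X).$$

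Consider the part of $\boldsymbol p'$ in one coordinate plane. If both own helpers in that plane are selected, this part is zero. Otherwise it has length at least $\sin(\Delta/4)$, and it lies within the angle $\Delta/4$ of the line of an unselected own helper. Every other helper line in the plane is then at an angle of at least $3\Delta/4$ from it.

At least one plane has a nonzero part, since $e_0\notin R$. So the best unselected own helper exceeds every atom that is not such a helper by at least $c_1S_X-O(\varepsilon S_X)$. Here $c_1>0$ depends only on $n$ and $\Delta$. Also $M=O(S_X)=O(|s_{e_0}|)$. For small $\varepsilon$ this proves (R).

After such a helper is selected, either $e_0$ joins $R$, or $e_0$ is partly read and both scores are unchanged. The selected set is therefore regular.

*Case 2: $S_X\le\rho S_Y$.* By regularity, no edge is partly read. Let $C$ attain $S_Y$. By $(P_1)$, all other components of $([n],D)$ have scores at most $\rho S_Y$. Put $y=|Y_C|$. Equations (4) and (6) give $S_Y/(2n)\le y\le2S_Y$ and

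$$Y=Y_C\boldsymbol 1_C+O(\rho y). \tag{7}$$

Some edge of $R$ has exactly one endpoint in $C$. Otherwise only edges of $T\setminus R$ would contribute to $Q_C$, and we would have

$$S_Y\le\rho^3\cdot2n\,\varepsilon^{-3L}S_X\le S_X,$$

which contradicts the case assumption. Among these edges of $R$, let $e_*$ have the largest weight, $\omega_*=\omega_{e_*}$. It is not in $D$.

Note that $\rho\le\varepsilon^L\omega_*^2$. Equations (5) and (7) give $\|X\|=O(\omega_*y)$. We now compare the correlations.

- By (1), a helper has correlation $O(\varepsilon y)$.
- By (1), a data atom on an edge $e\ne e_*$ has correlation at most $y\,\big(1-\omega_e^2+O(\omega_e\omega_*)+O(\rho)\big)$. If $\omega_e>\omega_*$, then $\omega_*\le\varepsilon^3\omega_e$, and the term $-\omega_e^2$ absorbs $O(\omega_e\omega_*)$. Otherwise $\omega_e\le\varepsilon^3\omega_*$. In both cases the correlation is at most $y(1+\omega_*^2/2)$.
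- By (3), the correct atom on $e_*$ has correlation $y(1+\omega_*^2+O(\rho))$. Every other data atom on $e_*$ has correlation at most $y(1+\omega_*^2\cos\Delta+O(\rho))$.

For small $\varepsilon$, the correct atom on $e_*$ therefore leads all others by more than $\rho M$. This proves (C). Selecting it preserves $D\subseteq R$ and creates no partly read edge. □

## V. OMP$_\infty$ with Unit-Norm Columns

The pad rows make all the norms equal, and the axis atoms remove these rows from the problem. One difficulty remains. If a single coefficient of $\boldsymbol s$ is dominant, OMP selects that unit-norm atom first, before any axis atom. The gate rows ensure that one such early selection does no harm.

### A. Removal of the Pad Rows

**Proposition 3.** *OMP$_\infty$ either recovers $\boldsymbol s$ within $101$ iterations or selects all the axis atoms. Before either happens, it selects only axis atoms, at most one data atom $w\in\{i^*,j^*\}$, and gate atoms $u_i$ with $i\in I\setminus\{w\}$.*

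*Proof.* Let $B$ be the set of unselected axis atoms.

*Stage 1: only axis atoms have been selected.* Up to an error $O(\tau^2\|\boldsymbol s\|_\infty)$, the axis atom $a\in B$ has correlation $|z(a)|$, and a non-axis column $j$ has correlation $|\langle\chi_j|_B,\boldsymbol z\rangle|$. By $(P_2)$(a), the largest correlation is positive, and OMP follows the procedure that defines $j^*$ unless it selects $i^*$.

So either all the axis atoms are selected, and we are done, or a first non-axis column $w\in\{i^*,j^*\}$ is selected. If $I=\{w\}$, the signal is recovered. Otherwise put $\sigma=\sigma_w>0$. From now on $\boldsymbol r$ is a projection of $\sum_{i\ne w}s_i\varphi_i$, so $\|\boldsymbol r\|_2\le m\sigma$.

*Stage 2: $w$ is selected and $|B|\ge2$.* The pad part $\boldsymbol r_B$ of the residue vanishes outside $B$. On $B$ it equals $\boldsymbol z_w$ minus a multiple of $\chi_w$, up to $O(\tau^2\sigma)$. Hence $(P_2)$(b) gives $\|\boldsymbol r_B\|_\infty\ge\gamma\sigma$. For any non-axis column $j$,

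$$|\langle\varphi_j,\boldsymbol r\rangle|=|\langle\varphi_j-\varphi_w,\boldsymbol r\rangle|\le0.002\,\|\boldsymbol r_B\|_2+O(\tau\sigma)<\|\boldsymbol r_B\|_\infty .$$

Thus an axis atom is selected.

*Stage 3: $w$ is selected and $B=\{a\}$.* Suppose that the selected gate atoms form a set $\Gamma\subseteq\{u_i:i\in I\setminus\{w\}\}$. By $(P_0)$, $u_w$ is not the gate of any $i\in I\setminus\{w\}$. Let $M$ be the largest correlation, and let $G_u$ be $\tau$ times the entry of $\boldsymbol r$ in gate row $u$. The inner products with $\boldsymbol r$ are

$$\begin{aligned}&r(a)&&\text{for the axis atom }a,\\ &\nu_j\chi_j(a)r(a)+2G_u&&\text{for the gate atom }u\text{ in column }j,\\ &\nu_j\chi_j(a)r(a)+\beta_jG_{u_j}+O(\eta\sigma)&&\text{for a core atom in column }j.\end{aligned}$$

We have $|r(a)|\le M$ and $0<\chi_j(a)\le0.101$. The second line therefore gives $|G_u|\le0.56M$ for every $u$. This yields three bounds.

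- Every core atom has correlation at most $0.67M+O(\eta\sigma)$.
- Orthogonality to $\varphi_w$ gives $|G_{u_w}|\le0.12M+O(\eta\sigma)$. So the gate atom $u_w$ has correlation at most $0.35M+O(\eta\sigma)$.
- If $u$ is not the gate of any column in $I\cup\{w\}$, then $G_u=0$. So the gate atom $u$ has correlation at most $0.11M$.

It remains to bound $M$ from below. Let $\boldsymbol f$ have entry $1$ in pad row $a$. In the gate rows $\Gamma\cup\{u_w\}$, give it the unique entries that make it orthogonal to the selected gate atoms and to $\varphi_w$. Let its other entries be zero.

Then $\boldsymbol f$ is orthogonal to every selected atom, so

$$\langle\boldsymbol f,\boldsymbol r\rangle=\sum_{i\ne w}s_i\langle\boldsymbol f,\varphi_i\rangle.$$

Up to $O(\tau^2\sigma)$, this is the expression in $(P_2)$(c). Its modulus is therefore at least $\gamma\sigma/2$. The gate entries of $\boldsymbol f$ are $O(1/\tau)$, so we also have $|\langle\boldsymbol f,\boldsymbol r\rangle|=O(M/\tau^2)$. Hence $M\ge c_2\gamma\tau^2\sigma$, where $c_2>0$ depends only on $n$.

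For small $\zeta$, the errors $O(\eta\sigma)$ are less than $0.1M$. The next selection is thus the last axis atom or a new gate atom $u_i$ with $i\in I\setminus\{w\}$. There are finitely many such gates, so the last axis atom is eventually selected. □

### B. Proof of Theorem 1

Take an admissible draw. By Proposition 3, we may assume that all the axis atoms are selected. We may then delete the pad rows. Put $I'=I\setminus\{w\}$ if a data atom $w$ has been selected, and $I'=I$ otherwise.

We show by induction that, apart from the axis atoms and $w$, the selected atoms are

- a set $\Gamma\subseteq\{u_i:i\in I'\}$ of gate atoms, and
- a regular set of core atoms for $I'$, all of whose gates lie in $\Gamma$.

This holds at the outset, with no core atoms. By $(P_0)$, the remaining rows of $\varphi_w$ are disjoint from those of all these atoms and of the atoms in $I'$. So $w$ has no further effect on the residue.

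Put $F_u=\sum_{i\in I',\,u_i=u}\beta_is_i$ for $u\notin\Gamma$, and $F_u=0$ for $u\in\Gamma$. The residue equals $\tau F_u$ in gate row $u$. In the core rows it equals $\eta\boldsymbol r'$, where $\boldsymbol r'$ is the core residue of Section IV. The inner products are therefore

$$2\tau^2F_u\ \text{ for the gate atom }u,\qquad \tau^2\beta_jF_{u_j}+\eta^2\langle\psi_j,\boldsymbol r'\rangle\ \text{ for a core atom}.$$

Suppose that some atom of $I'$ is unselected. Let $G=\tau^2\max_u|F_u|$, and let $M>0$ be as in Proposition 2. By $(P_3)$ there are two cases.

If $\eta^2M\le\zeta G$, the best gate atom has correlation $2G$, and every core atom has at most $(1+\zeta)G$. A gate atom with $F_u\neq0$ is selected, and the induction hypothesis is preserved.

If $G\le\zeta\eta^2M$, then for $\zeta<\rho/3$ the selected atom is a core atom with $|\langle\psi_j,\boldsymbol r'\rangle|>(1-\rho)M$. By Proposition 2, the set of core atoms stays regular. We check that the gate of the new atom lies in $\Gamma$.

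- In case (C), helpers on the same edge were selected earlier, and they have the same gate.
- In case (R), suppose that the gate were not in $\Gamma$. Then $(P_2)$(d) would give $G\ge\gamma\tau^2|s_{e_0}|$. Since $M=O(|s_{e_0}|)$, this contradicts $G\le\zeta\eta^2M$ for small $\zeta$.

This completes the induction. The residue is nonzero as long as a correct atom is unselected, so OMP continues until $I\subseteq\Lambda$. By Proposition 1, it returns $\boldsymbol s$.

It has selected at most $100$ axis atoms, one early atom $w$, $m$ gate atoms, $4m$ helpers and $m$ correct atoms. The total is at most $6m+101$. Together with the probability of admissibility, this proves Theorem 1. □

**Note 1.** *If $d<n^4$, draw the matrix for dimension $n^4$, measure with its first $d$ columns, and let OMP$_\infty$ select from all $n^4$ columns. Theorem 1, applied to the signal extended by zeros, gives the same guarantee. The condition on $d$ can thus be dropped if the decoder is allowed auxiliary atoms.*

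## VI. Discussions

At a fixed confidence level and in large dimensions, the logarithm in the known guarantees is not forced by the greedy rule. With a suitable ensemble, OMP$_\infty$ needs the same order of measurements as $\ell_0$ minimization, and it does not need to know $m$. The wrong atoms that it selects identify the correct ones.

The result has three limitations.

First, the scales in the construction are far below floating-point precision, and we claim no robustness to noise. Some loss of stability is unavoidable. A constant-factor $\ell_1$ approximation guarantee requires order $m\ln\frac dm$ measurements for every decoder, even with a random matrix [14].

Second, the bound on the failure probability is of order $m/n$. We have not shown that the failure probability can tend to zero while $N/m$ stays bounded. The obstacles are cycles among the correct edges and the isolation of the early atom $w$.

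Third, we need $d\ge n^4$ unless auxiliary atoms are allowed, because the helpers must be too rare to occur in the signal.

Whether the last two restrictions can be removed is left open. So is the question whether $2m$ iterations, the limit of the scheme OMP$_\alpha$ of [10], are enough for $O(m)$ measurements.

## Appendix

We show that a draw is admissible with probability at least $1-20m/n$. Recall that $n\ge21$, $1\le m<n/20$ and $d\ge n^4$.

### A. Property $(P_0)$

Since $\sqrt{d/E}\ge\sqrt2\,n>29$, we have $q\le1.035\sqrt{d/E}$. The number of atoms that are not data atoms is therefore

$$4qE+n+100\le2.93\,n\sqrt d+n+100\le3d/n .$$

Condition on the pads. This fixes $J$, which has at most $m+1\le2m$ elements, and leaves the permutation uniform. The probability that some column of $J$ is not a data atom is at most $6m/n$.

Each edge carries at most $d/E+1$ data atoms. So the probability that $l\le n$ given columns are data atoms on $l$ prescribed edges is at most $p^l$, where

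$$p=\frac{2.2}{n^2}\ge\frac{d/E+1}{d-n}.$$

Count a repeated edge as a cycle of length two. The expected number of cycles among the edges of $J$ is at most

$$\sum_{l\ge2}(2m\cdot n\cdot p)^l=\sum_{l\ge2}(4.4\,m/n)^l\le2m/n .$$

There are at most $n^3$ ordered pairs of edges with a common vertex. So the edge of $i^*$ or $j^*$ meets another edge of $J$ with probability at most $2m\,n^3p^2\le10m/n$. In total, $(P_0)$ fails with probability at most $18m/n$.

### B. Properties $(P_1)$ and $(P_3)$

Condition on pads and a permutation that satisfy $(P_0)$. Each separation requirement compares a number $A\lambda^{3\mu}$ with a number $A'$. Here $\lambda\in\{\varepsilon,\rho,\zeta\}$, and $\mu$ is one of the exponents, on which neither $A$ nor $A'$ depends. If $A$ or $A'$ is zero, the requirement holds. Otherwise at most one value of $\mu$ puts the ratio in $(\lambda,1/\lambda)$. So each requirement fails with probability at most $1/L$, and the same bound applies to each event $\mu_e=\mu_{e'}$.

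Property $(P_1)$ consists of at most $E^2+m^2+n^29^m+nm3^m\le4^d$ requirements. Property $(P_3)$ consists of at most $(m+1)2^dn\le4^d$. Since $L=8^d$, the two together fail with probability at most $2\cdot2^{-d}\le1/n$.

### C. Property $(P_2)$

The measure of a slab of width $t$ on the unit sphere tends to zero with $t$, uniformly in the position of the slab. Hence a random pad $\chi$ satisfies

$$\lim_{t\to0}\ \sup_{\|\boldsymbol x\|_2=1,\ b\in\mathbb R}\mathbb P\{|\langle\boldsymbol x,\chi\rangle-b|\le t\}=0. \tag{8}$$

The analogous statement holds for a weight $\beta$.

Condition on any permutation for which $I$ consists of data atoms. Each requirement in $(P_2)$ says that an affine function of a single pad or weight is not too small, once all the other variables are fixed.

- For (a), the difference of the correlations of two members $\boldsymbol x,\boldsymbol x'$ of $\mathcal L_B$ has modulus $\min_\pm|\langle\boldsymbol x\pm\boldsymbol x',\boldsymbol z\rangle|$. Use the variable $\chi_{i^*}$. The gradient is $s_{i^*}(\boldsymbol x\pm\boldsymbol x')$. The norm $\|\boldsymbol x\pm\boldsymbol x'\|_2$ is almost surely positive, is independent of $\chi_{i^*}$, and has one of finitely many laws that do not depend on $\boldsymbol s$.
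- For (b) and (c), there is nothing to prove if $\sigma_w=0$. Otherwise use $\chi_i$, where $i\neq w$ attains $\sigma_w$. The gradient has norm at least $0.099\,\sigma_w$.
- For (d), use $\beta_i$, where $i$ attains the maximum over $A$. The derivative is $s_i$.

The number of requirements is bounded in terms of $n$ and $d$. By (8), there is a $\gamma>0$, depending only on $n$ and $d$, for which they all hold with conditional probability at least $1-1/n$.

Adding the three estimates, a draw fails to be admissible with probability at most $18m/n+2/n\le20m/n$. □
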